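\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\mathcal{P}_M}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\interior}{\mathrm{int}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\regret}{\mathrm{Regret}}
\newcommand{\so}{\mathrm{o}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\al}{\alpha}
\newcommand{\phat}{\hat{p}}
\newcommand{\ihat}{\hat{\imath}}
\newcommand{\Dmin}{\Delta_{\min}}

\title{A Short Proof of the Optimality of PM-DMED-Hinge\\ in Finite Stochastic Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

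\begin{document}
\maketitle

\begin{abstract}
In partial monitoring, a learner tries to keep its losses small while seeing only signals about them.
For finite stochastic games, Komiyama, Honda, and Nakagawa (2015) showed that, under two regularity conditions, the algorithm PM-DMED-Hinge has logarithmic regret with the best possible leading constant.
In this paper, we give a short proof of this theorem, with the same algorithm, parameters, and conditions.
We collect all the randomness in one integrable random variable, which does not depend on the algorithm or on the horizon.
The rest of the proof is deterministic and splits a round into just two cases.
The argument also gives an almost sure bound, and a logarithmic bound that needs neither condition.
\end{abstract}

\section{Introduction}

Partial monitoring describes sequential decision problems in which the feedback need not reveal the loss.
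Multi-armed bandits \cite{lai} and dynamic pricing are two familiar examples.
In each round a learner picks an action and an opponent picks an outcome.
The pair determines a loss, which stays hidden, and a symbol, which is shown to the learner.

The learner is judged by its regret, the excess of its loss over that of the best action.
An action known to be bad may still be worth playing, since it can be the cheapest source of information about other actions.
We consider the stochastic setting, where the outcomes are independent draws from a fixed unknown distribution, and ask how the regret grows for that distribution.

\subsection{Related work}

Piccolboni and Schindelhauer \cite{ps} gave early regret bounds for finite games, and Bart\'ok et al.\ \cite{bps} sorted these games by their minimax rates.
For a fixed distribution, Komiyama et al.\ \cite{khn} expressed the best coefficient of $\log T$ as the value of a linear program with infinitely many constraints, in the manner of Graves and Lai \cite{gl}.
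Their main theorem is that PM-DMED-Hinge, a descendant of DMED \cite{dmed}, attains this coefficient.
Their proof combines six families of events into seven terms and bounds each term by a separate lemma.
It also establishes the continuity of the solution of the program through the theory of point-to-set maps \cite{hogan}.

\textbf{Other optimal algorithms:}
later work treats general structured problems with different algorithms.
OSSB \cite{ossb} and DUSA \cite{dusa} approach the optimal coefficient as their tuning parameters tend to zero.
The analysis of OSSB, for Bernoulli or Gaussian observations, rests on a deviation inequality for sums of divergences and on a continuity theorem for the program.
Dong and Ma \cite{dm} attain the exact coefficient when the horizon is known and the rewards are observed.
These results do not cover PM-DMED-Hinge, and we know of no other proof of the theorem of \cite{khn}.

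\textbf{Ideas taken from earlier work:}
two ingredients come from \cite{khn}, and both are proved again here.
One is a crude bound on the exploration rates (their Lemma~5, our Lemma~\ref{lem_bound}).
The other is the observation, in the proof of their Lemma~9, that a wrong guess of the best action eventually makes the algorithm sample a badly estimated action.
Bounding the regret through a random time of finite mean is a known device for ordinary bandits \cite[Chapter~10]{ls}; Ramdas \cite{ramdas} similarly uses an integrable supremum over sample sizes.
The compactness argument of Lemma~\ref{lem_stable} follows the usual pattern of Berge's maximum theorem.

\textbf{Contribution:}
we simplify the proof in three ways.
First, we compute only one expectation, that of an explicit random variable $Y$, and this needs nothing beyond the method of types.
Second, we replace the decomposition into events by one deterministic lemma about a single round.
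Third, we avoid the continuity theorem.
Accurate exploration rates are needed only when the true distribution passes all the hinge tests.
In that case every alternative distribution of the true program is also an alternative of the empirical one, so no alternative has to be perturbed.

\section{Problem Setup}

We mostly keep the notation of \cite{khn}.
A game with $N\ge2$ actions, $M$ outcomes, and $A$ symbols consists of known matrices $L=(l_{i,j})\in\mathbb{R}^{N\times M}$ and $H=(h_{i,j})\in[A]^{N\times M}$, where $[A]=\{1,\dots,A\}$.
Let $\simplex$ be the set of distributions on $[M]$.
The outcomes $j(1),j(2),\dots$ are i.i.d.\ with unknown law $p^*\in\simplex$.
In round $t$ the learner selects $i(t)\in[N]$, loses $l_{i(t),j(t)}$, and sees only $h_{i(t),j(t)}$.

Write $L_i$ for the $i$-th row of $L$, viewed as a column vector.
As in \cite{khn}, the best action under $p^*$ is unique and has label $1$.
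Thus $\Delta_i=(L_i-L_1)^\top p^*$ is positive for $i\ne1$, and we put $\Dmin=\min_{i\neq1}\Delta_i$.
With $N_i(t)$ the number of selections of $i$ before round $t$, the regret is
\[
\regret(T)=\sum_{i\ne1}\Delta_iN_i(T+1).
\]
The distributions under which action $j$ is best with margin $\al\ge0$ form the set
\[
\cC_{j,\al}=\{q\in\simplex:(L_i-L_j)^\top q\ge\al\text{ for all }i\ne j\},
\]
and $\cC_j^c=\simplex\setminus\cC_{j,0}$ is the set where $j$ is not optimal.

The signal matrix $S_i\in\{0,1\}^{A\times M}$ has $(S_i)_{k,j}=1$ exactly when $h_{i,j}=k$.
The symbols of action $i$ therefore have law $p_i^*=S_ip^*$.
Throughout, as in \cite{khn}, the game is \emph{globally observable}: each difference $L_k-L_j$ equals $\sum_iS_i^\top v_i$ for some vectors $v_i$.
We write $D(\cdot\Vert\cdot)$ for the KL divergence and use the convention $0\cdot\infty=0$.

\section{Regret Lower Bound}

The lower bound and the algorithm use the same program, so we define it once.
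Its \emph{data} $\theta=\{p_i,\de_i\}_{i\in[N]}$ consist of distributions $p_i$ on $[A]$ and discounts $\de_i\ge0$.
Given $\theta$, let
\begin{align*}
g_i(q)&=\bigl(D(p_i\Vert S_iq)-\de_i\bigr)_+,\\
\cQ_j(\theta)&=\{q\in\cl(\cC_j^c):g_j(q)=0\},\\
\cR_j(\theta)&=\Bigl\{\{r_i\}_{i\ne j}\in[0,\infty)^{N-1}:\sum_{i\ne j}r_ig_i(q)\ge1\text{ for all }q\in\cQ_j(\theta)\Bigr\},
\end{align*}
where $(x)_+=\max\{x,0\}$ and $\cl$ denotes closure.
The members of $\cQ_j(\theta)$ are the alternatives that action $j$ cannot rule out by itself, and $\cR_j(\theta)$ contains the exploration rates that rule them all out.
For $p\in\simplex$, define
\[
C_j^*(p,\theta)=\inf_{r\in\cR_j(\theta)}\sum_{i\ne j}r_i(L_i-L_j)^\top p,
\]
and let $\cR_j^*(p,\theta)$ be the set of minimizers.\footnote{Section~6 of \cite{khn} prints $L_j-L_i$ here. The intended sign is the one in Section~3 of that paper, which we use.}
We say that $p$ \emph{fits} $\theta$ if $g_i(p)=0$ for all $i$.

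The true data are $\theta^*=\{p_i^*,0\}$, for which $g_i(q)$ becomes $d_i(q)=D(p_i^*\Vert S_iq)$.
Put $C^*=C_1^*(p^*,\theta^*)$.
On the instances covered by Theorem~\ref{thm_main} below, any algorithm with subpolynomial regret under every distribution has $\E[\regret(T)]\ge C^*\log T-\so(\log T)$ \cite[Theorem~2]{khn}.
This explains the word ``optimal''; our proofs do not use it.

\section{PM-DMED-Hinge Algorithm}

Let $\phat_i(t)$ be the empirical law of the symbols from action $i$ before round $t$.
The algorithm has parameters $a,b,c>0$ and uses
\[
f(n)=bn^{-1/2},\qquad \al(t)=a/\log\log t,\qquad \theta(t)=\{\phat_i(t),f(N_i(t))\}_{i\in[N]}.
\]
It runs in passes (Algorithm~\ref{alg_main}).
The list $Z_C$ holds the actions of the current pass, $Z_R$ those of them not yet selected, and $Z_N$ the actions of the next pass.
In every round, Algorithm~\ref{alg_sub} \emph{requests} some actions.
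Together these restate Algorithms~1 and~3 of \cite{khn}.\footnote{The proof also applies if line~3 of Algorithm~\ref{alg_sub} is read as requesting all actions as soon as one count is too small, or if the statistics used in round $t$ include the symbol of round $t$.}
Ties may be broken by any rule based on the past.

\begin{algorithm}[ht]
\caption{Main routine}\label{alg_main}
\begin{algorithmic}[1]
\STATE Play every action once. Set $t\gets N+1$, $Z_C,Z_R\gets[N]$, and $Z_N\gets\emptyset$.
\LOOP
\FOR{each action of $Z_C$, in a fixed order}
\STATE Select it as $i(t)$, observe the symbol, and delete it from $Z_R$.
\STATE Run Algorithm~\ref{alg_sub}, and add to $Z_N$ the requested actions outside $Z_R$. Set $t\gets t+1$.
\ENDFOR
\STATE Set $Z_C,Z_R\gets Z_N$, and then $Z_N\gets\emptyset$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Requests in round $t$ (the functions $g_i$ are those of $\theta(t)$)}\label{alg_sub}
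\begin{algorithmic}[1]
\STATE Let $\phat(t)$ minimize $\sum_iN_i(t)g_i(q)$ over $q\in\simplex$, and let $\ihat(t)$ minimize $L_i^\top\phat(t)$. Request $\ihat(t)$.
\STATE If $\phat(t)\notin\cC_{\ihat(t),\al(t)}$, or if $\phat(t)$ does not fit $\theta(t)$, request all actions.
\STATE Request every $i$ with $N_i(t)<c\sqrt{\log t}$.
\STATE If $\{N_i(t)/\log t\}_{i\ne\ihat(t)}\notin\cR_{\ihat(t)}(\theta(t))$, choose $r\in\cR^*_{\ihat(t)}(\phat(t),\theta(t))$ and request every $i\neq\ihat(t)$ with $N_i(t)<r_i\log t$; request all actions if there is no such $r$.
\end{algorithmic}
\end{algorithm}

\section{Theoretical Analysis}

The following is the main theorem of Komiyama et al.

\begin{theorem}[{\cite[Theorem~3]{khn}}]\label{thm_main}
Let $\cS_\de=\{q\in\simplex:D(p_1^*\Vert S_1q)\le\de\}$, and suppose that
\begin{enumerate}
\item[(1)] $\cR_1^*(p^*,\theta^*)$ is a single point, and
\item[(2)] $\cl(\interior(\cC_1^c)\cap\cS_\de)=\cl(\cl(\cC_1^c)\cap\cS_\de)$ for all sufficiently small $\de\ge0$, where $\interior$ denotes interior.
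\end{enumerate}
Then, for all $a,b,c>0$, PM-DMED-Hinge satisfies
\[
\E[\regret(T)]\le C^*\log T+\so(\log T).
\]
\end{theorem}

We obtain it from a bound on sample paths that assumes neither condition.
For $i\ne1$, let
\begin{equation}\label{def_rbar}
\bar r_i=\max\Bigl\{r_i:r\in\cl(\cR_1(\theta^*)),\ \sum_{k\ne1}r_k\Delta_k=C^*\Bigr\}.
\end{equation}
The maximum exists because the gaps are positive and $\cR_1(\theta^*)$ is nonempty (Lemma~\ref{lem_bound} with $p=p^*$ and $\al=\Dmin$).

\begin{theorem}\label{thm_path}
For all $a,b,c>0$, there are a random variable $Y$ with $\E[Y]<\infty$ and, for each $\ep>0$, a constant $K_\ep$ such that, almost surely, for all $T\ge1$ and $i\ne1$,
\[
N_i(T+1)\le(\bar r_i+\ep)\log T+3N^2\bigl(Y+c\sqrt{\log T}\bigr)+K_\ep.
\]
\end{theorem}

Both theorems are proved in full in Appendix~\ref{app}.

\textbf{Role of the regularity conditions:}
Condition~2 is used only at $\de=0$, and only to remove the closure from \eqref{def_rbar}.
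Condition~1 then gives $\sum_{i\neq1}\bar r_i\Delta_i=C^*$, so that we also have $\limsup_T\regret(T)/\log T\le C^*$ almost surely.
Without either condition, $\bar r_i\Delta_i\le C^*$ still holds, and the expected regret is at most $(N-1)C^*\log T+\so(\log T)$.

\textbf{Asymptotic analysis:}
like the original proof, ours gives no rate for the $\so(\log T)$ term.
The only quantity that is not explicit is the radius $\eta$ of Lemma~\ref{lem_stable}.

\textbf{Size of the discount factor:}
we use only that $f$ is positive and nonincreasing, that $f(c\sqrt{\log t})=\so(\al(t)^2)$, and that the series in \eqref{mean_Y} converges.
Both theorems therefore remain true for the asymptotically smaller discount $f(n)=(A+6)\log(n+1)/n$.
The argument does not settle the conjecture of \cite{khn} that PM-DMED, which has no discount, is also optimal.

\appendix

\section{Optimality of PM-DMED-Hinge}\label{app}

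We use the following standard properties of the divergence on a finite alphabet.
As a function into $[0,\infty]$, $D(u\Vert v)$ is jointly lower semicontinuous, and it is convex and continuous in $v$.
It is continuous in $u$ on $\{u:\supp(u)\subset\supp(v)\}$.
It also satisfies Pinsker's inequality $\Vert u-v\Vert_1^2\le2D(u\Vert v)$.

By global observability, $|(L_k-L_j)^\top(p-q)|$ is at most a constant times $\max_i\Vert S_ip-S_iq\Vert_1$.
The triangle inequality and Pinsker's inequality then give a constant $G>0$, depending only on the game, such that
\begin{equation}\label{observe}
\bigl((L_k-L_j)^\top(p-q)\bigr)^2\le G\max_i\bigl\{D(p_i\Vert S_ip)+D(p_i\Vert S_iq)\bigr\}
\end{equation}
for all actions $j,k$, all $p,q\in\simplex$, and all distributions $p_1,\dots,p_N$ on $[A]$.
Let $B=\max_{j,k}\Vert L_k-L_j\Vert_\infty$.

\subsection{Properties of the program}

This subsection is deterministic. We begin with a crude bound on the minimizers.

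\begin{lemma}\label{lem_bound}
Let $\al>0$. Suppose that $p\in\cC_{j,\al}$ fits $\theta$ and that $\de_i\le\al^2/(4G)$ for all $i$.
Then $\cR_j(\theta)$ is nonempty, and every $r\in\cR_j^*(p,\theta)$ has $\max_ir_i\le2NBG/\al^3$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem_bound}]
Let $q\in\cQ_j(\theta)$.
Some $k\ne j$ has $(L_k-L_j)^\top q\le0$, and so $(L_k-L_j)^\top(p-q)\ge\al$.
By \eqref{observe}, some $i$ has $D(p_i\Vert S_iq)\ge\al^2/G-\de_i$, whence $g_i(q)\ge\al^2/(2G)$.
This $i$ differs from $j$ because $g_j(q)=0$.
Thus the vector with all entries $2G/\al^2$ is feasible.
Its cost is at most $2NBG/\al^2$, whereas any $r$ costs at least $\al\max_ir_i$.
\end{proof}

Call the data $\theta$ \emph{$\eta$-accurate} if $D(p_i\Vert p_i^*)<\de_i\le\eta$ for all $i$.
Such data have $\supp(p_i)\subset\supp(p_i^*)$.
They also satisfy the key inclusion
\begin{equation}\label{inclusion}
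\cQ_1(\theta^*)\subset\cQ_1(\theta),
\end{equation}
because $S_1q=p_1^*$ implies $D(p_1\Vert S_1q)<\de_1$.

Now let $\theta^m$ be $\eta_m$-accurate with $\eta_m\to0$, and write $p_i^m$ and $g_i^m$ for the corresponding objects.
Then $p_i^m\to p_i^*$ by Pinsker's inequality, and lower semicontinuity gives
\begin{equation}\label{limit}
q^m\in\cQ_1(\theta^m),\ q^m\to q
\quad\Longrightarrow\quad
\liminf_mg_i^m(q^m)\ge d_i(q)\text{ for all }i,\ \text{ and }\ q\in\cQ_1(\theta^*).
\end{equation}
The second conclusion follows from the first with $i=1$.

Since $g_i$ can be infinite, it is not automatic that the feasible sets are closed.

\begin{lemma}\label{lem_closed}
(i) Under Condition~2, $\cR_1(\theta^*)$ is closed.
(ii) Without any condition, if $\eta$ is small enough, then $\cR_1(\theta)$ is closed for every $\eta$-accurate $\theta$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem_closed}]
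A point $q$ at which all $g_i$ are finite imposes a closed constraint on $r$.
For fixed $r$, the sum $\sum_{i\ne1}r_ig_i(q)$ is continuous in $q$.
It therefore suffices to show that such points are dense in the set of alternatives.

(i) Condition~2 at $\de=0$ implies that $\cC_1^c\cap\cS_0$ is dense in $\cQ_1(\theta^*)$.
If $q\in\cC_1^c\cap\cS_0$, then $(1-\lambda)q+\lambda p^*$ lies in the same set for small $\lambda>0$, and every $d_i$ is at most $\log(1/\lambda)$ there.

(ii) Let $\cH_k$ be the convex set of all $q\in\simplex$ with full support and $(L_k-L_1)^\top q<0$.
Then $\cl(\cC_1^c)=\bigcup_k\cl(\cH_k)$.
By \eqref{limit} and compactness, for small $\eta$ the set $\cQ_1(\theta)$ meets only those $\cl(\cH_k)$ that meet $\cQ_1(\theta^*)$.
Let $q\in\cQ_1(\theta)\cap\cl(\cH_k)$.
The function $D(p_1\Vert S_1\,\cdot\,)$ is less than $\de_1$ on $\cQ_1(\theta^*)$, so by continuity it is less than $\de_1$ at some $q'\in\cH_k$.
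By convexity, $(1-\lambda)q+\lambda q'\in\cQ_1(\theta)$ for $0<\lambda\le1$.
These points have full support, so all $g_i$ are finite at them.
\end{proof}

\begin{lemma}\label{lem_stable}
For every $\ep>0$ there is $\eta>0$ with the following property.
If $\theta$ is $\eta$-accurate and $p$ fits $\theta$, then $p\in\cC_{1,\Dmin/2}$, the set $\cR_1^*(p,\theta)$ is nonempty, and each of its members has $r_i\le\bar r_i+\ep$ for all $i\ne1$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem_stable}]
By \eqref{observe},
\begin{equation}\label{gaps}
|(L_i-L_1)^\top p-\Delta_i|\le\sqrt{2G\eta}.
\end{equation}
Hence, for small $\eta$, we have $p\in\cC_{1,\Dmin/2}$, and $\cR_1(\theta)$ is nonempty and closed by Lemmas~\ref{lem_bound} and~\ref{lem_closed}(ii).
The cost has positive coefficients, so minimizers exist.
By Lemma~\ref{lem_bound} they lie in a fixed bounded set.

It remains to consider $\eta_m$-accurate data $\theta^m$ with $\eta_m\to0$, points $p^m$ that fit them, and minimizers $r^m\in\cR_1^*(p^m,\theta^m)$ that converge to some $r$.
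We show that $r\in\cl(\cR_1(\theta^*))$ and $\sum_ir_i\Delta_i\le C^*$, where all sums run over $i\neq1$.
Then $r$ belongs to the set in \eqref{def_rbar}, so $r_i\le\bar r_i$, and the lemma follows by compactness.

\emph{Feasibility.}
Let $\gamma>0$ and $q\in\cQ_1(\theta^*)$.
If all $d_i(q)$ are finite, then $g_i^m(q)\to d_i(q)$, and \eqref{inclusion} gives
\[
\sum_ir_id_i(q)=\lim_m\sum_ir_i^mg_i^m(q)\ge1.
\]
Otherwise $\sum_i(r_i+\gamma)d_i(q)=\infty$.
Thus $\{r_i+\gamma\}_{i\neq1}\in\cR_1(\theta^*)$ for every $\gamma>0$.

\emph{Cost.}
Let $s\in\cR_1(\theta^*)$ and $\lambda>1$.
Then $\lambda s\in\cR_1(\theta^m)$ for all large $m$.
If not, along a subsequence there are points $q^m\in\cQ_1(\theta^m)$ with $q^m\to q$ and $\sum_is_ig_i^m(q^m)<1/\lambda$.
By \eqref{limit}, $q\in\cQ_1(\theta^*)$ and $\sum_is_id_i(q)\le1/\lambda$, which contradicts $s\in\cR_1(\theta^*)$.
The optimality of $r^m$ and \eqref{gaps} now give $\sum_ir_i\Delta_i\le\lambda\sum_is_i\Delta_i$.
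Take the infimum over $s$ and $\lambda$.
\end{proof}

\subsection{Regret analysis of PM-DMED-Hinge}

Each round reveals one symbol of a fresh outcome.
The law of the actions is therefore unchanged if we draw $N$ independent sequences in advance, the $i$-th being i.i.d.\ with law $p_i^*$, and let the $n$-th selection of $i$ return the $n$-th term of the $i$-th sequence.
Let $\phat_{i,n}$ be the empirical law of the first $n$ terms, and let $D_{i,n}=D(\phat_{i,n}\Vert p_i^*)$.
Define
\[
Y=\prod_{i=1}^N\Bigl(1+\sum_{n\ge1}n^4\,\e^{n(D_{i,n}-f(n))}\Bigr).
\]
The variable $\phat_{i,n}$ takes at most $(n+1)^A$ values, and it takes the value $u$ with probability at most $\e^{-nD(u\Vert p_i^*)}$ \cite[Theorems~11.1.1 and~11.1.4]{ct}.
Hence $\E[\e^{nD_{i,n}}]\le(n+1)^A$, and by independence
\begin{equation}\label{mean_Y}
\E[Y]\le\Bigl(1+\sum_{n\ge1}n^4(n+1)^A\e^{-nf(n)}\Bigr)^N<\infty,
\end{equation}
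since $nf(n)=b\sqrt n$.
This is the only probabilistic estimate. From now on we fix a sample path with $Y<\infty$.

Call action $i$ \emph{atypical} in round $t$ if $D(\phat_i(t)\Vert p_i^*)\ge f(N_i(t))$, and \emph{typical} otherwise.
With $g_i$ the functions of $\theta(t)$, a typical action has $g_i(p^*)=0$.
Keeping only the term $n=N_i(t)$ of the series in the $i$-th factor of $Y$, we get
\begin{align}
N_i(t)^4&\le Y\quad\text{if $i$ is atypical},\label{Y1}\\
\sum_iN_i(t)g_i(p^*)&\le\log Y.\label{Y2}
\end{align}

Fix $\ep>0$ and take $\eta$ from Lemma~\ref{lem_stable}.
Since $f(c\sqrt{\log t})$ is of order $(\log t)^{-1/4}$, there is a constant $t_0\ge N+1$ such that, for all $t>t_0$,
\begin{equation}\label{t0}
f(c\sqrt{\log t})\le\min\Bigl\{\eta,\frac{\al(t)^2}{4G}\Bigr\},\qquad
\al(t)\le\frac{\Dmin}{2},\qquad
\frac{2NBG}{\al(t)^3}\le c^4\log t.
\end{equation}
Call round $t$ \emph{regular} if $t>\max\{t_0,Y\}$ and every action $i$ requested in it has $N_i(t)>\max\{Y,c\sqrt{\log t}\}$.

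\begin{proof}[Proof of Theorem \ref{thm_path}]
An action $i$ requested in round $t$ is selected later in the current pass or in the next one, so $N_i(t+2N)>N_i(t)$.
Thus, for each pair $(i,n)$ with $n\ge1$, at most $2N$ rounds request $i$ while $N_i(t)=n$.
The number of rounds $t\le T$ that are not regular is therefore at most
\begin{equation}\label{irregular}
t_0+Y+2N^2\bigl(Y+c\sqrt{\log T}\bigr).
\end{equation}

Let $i\ne1$ and $3\le n\le N_i(T+1)$.
The $n$-th selection of $i$ stems from a request that put $i$ into $Z_N$ in some round $t<T$, and different $n$ give different $t$.
As $i\notin Z_R$ at that moment, $i$ is not selected in between, so $N_i(t)\ge n-2$.
If round $t$ is regular, Lemma~\ref{lem_round} below gives $n\le(\bar r_i+\ep)\log T+2$.
The number of remaining $n$ is at most \eqref{irregular}.
This proves the theorem with $K_\ep=t_0+2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_main}]
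By Lemma~\ref{lem_closed}(i), the maximum in \eqref{def_rbar} is taken over $\cR_1^*(p^*,\theta^*)$.
This is a single point by Condition~1, so $\sum_{i\neq1}\bar r_i\Delta_i=C^*$.
Taking expectations in Theorem~\ref{thm_path} gives
\[
\limsup_{T\to\infty}\frac{\E[\regret(T)]}{\log T}\le C^*+\ep\sum_{i\neq1}\Delta_i
\]
for every $\ep>0$.
\end{proof}

\begin{lemma}\label{lem_round}
If action $i\ne1$ is requested in a regular round $t$, then $N_i(t)<(\bar r_i+\ep)\log t$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem_round}]
Line numbers refer to Algorithm~\ref{alg_sub}.
In a regular round, line~3 requests nothing.
Hence all counts are at least $c\sqrt{\log t}$, and all discounts in $\theta(t)$ obey the first bound of \eqref{t0}.
Moreover, by \eqref{Y1}, no atypical action is requested.

\emph{Case 1: all actions are typical.}
Then $\theta(t)$ is $\eta$-accurate.
The objective of line~1 vanishes at $p^*$, so it vanishes at $\phat(t)$; that is, $\phat(t)$ fits $\theta(t)$.
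By Lemma~\ref{lem_stable} and \eqref{t0}, $\phat(t)\in\cC_{1,\al(t)}$.
Thus $\ihat(t)=1$, line~2 requests nothing, and the request for $i$ comes from line~4.
By Lemma~\ref{lem_stable} again, the minimizer $r$ in that line exists, and $N_i(t)<r_i\log t\le(\bar r_i+\ep)\log t$.

\emph{Case 2: some action $k$ is atypical.}
We show that only action $1$ is requested.
Write $j=\ihat(t)$.
Since $k$ is not requested, no line requests all actions.
Hence $\phat(t)$ lies in $\cC_{j,\al(t)}$ and fits $\theta(t)$, and line~4 finds a minimizer $r$ if it looks for one.

Suppose that $j\ne1$, so that $p^*\in\cC_j^c$.
Action $j$ is requested and hence typical, which gives $p^*\in\cQ_j(\theta(t))$.
By \eqref{Y2} and $t>Y$, the vector $\{N_\ell(t)/\log t\}_{\ell\ne j}$ violates the constraint at $p^*$.
Line~4 therefore chooses some $r\in\cR_j(\theta(t))$, and
\[
\sum_{\ell\ne j}N_\ell(t)\,g_\ell(p^*)<\log t\le\sum_{\ell\ne j}(r_\ell\log t)\,g_\ell(p^*).
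\]
So some $\ell$ has both $g_\ell(p^*)>0$ and $N_\ell(t)<r_\ell\log t$.
This action is atypical and requested, which is impossible.

Hence $j=1$, and a request for $i\ne1$ could only come from line~4.
Lemma~\ref{lem_bound}, \eqref{t0}, and \eqref{Y1} would then give
\[
N_i(t)<r_i\log t\le c^4(\log t)^2\le N_k(t)^4\le Y,
\]
which is excluded in a regular round.
\end{proof}

\end{document}
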